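\documentclass[10pt]{article}
\usepackage[a4paper,total={5.8in,8.8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Div}{div}

\title{Strong Convergence and Improved Rates for Moreau--Yosida and Mollifier
Regularizations of Stationary Monotone Mean Field Game Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean Field Game (MFG) Partial Differential Inclusions (PDI) describe equilibria
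when the Hamiltonian is not differentiable. We consider stationary second-order
problems with a nonnegative source and a convex Lipschitz Hamiltonian, which is
smoothed with parameter $\lambda$ by Moreau--Yosida regularization or by
mollification. For monotone couplings, we prove that the whole family of value
functions and densities converges strongly in $H^1$, and we identify the limit.
For Lipschitz, strongly monotone couplings, we improve the known error bound
$O(\lambda^{1/2})$ in three ways. First, the error is always $o(\lambda^{1/2})$.
Second, it is $O(\lambda|\log\lambda|^{1/2})$ in any dimension if the domain is
convex or $C^{1,1}$, the data are regular in space, the running cost is uniformly
positive, and the Hamiltonian has at worst a conical singularity at the origin.
In this setting the order is exactly one for the Moreau--Yosida regularization of
isotropic minimal-time Hamiltonians. Third, in one dimension, for local couplings
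and integrable sources, the value functions converge in $H^1$ with order $7/8$.
Examples with smooth data show that, for Moreau--Yosida regularization, the order
$7/8$ is optimal, as is the bound $o(\lambda^{1/2})$ in dimensions two and higher.
\end{abstract}

\section{Introduction}

The theory of Mean Field Games (MFG) goes back to Lasry \& Lions \cite{LL} and
to Huang, Malham\'e \& Caines \cite{HMC}. It describes the equilibria of a large
population of players by a Hamilton--Jacobi--Bellman (HJB) equation for the value
function, coupled with a Kolmogorov--Fokker--Planck (KFP) equation for the
density. The drift in the second equation is the derivative of the Hamiltonian.
This derivative may not exist when optimal controls are not unique, as in the
minimal-time games of Ducasse, Mazanti \& Santambrogio \cite{DMS}. Osborne \&
Smears \cite{OS1} handled general convex Lipschitz Hamiltonians by using the
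subdifferential instead, which turns the KFP equation into a partial differential
inclusion (PDI).

\subsection{MFG partial differential inclusions and their regularization}

The model problem, on a bounded domain $\Omega\subset\R^d$ with $u=m=0$ on
$\partial\Omega$, is
\begin{equation}\label{pdi}
-\nu\Delta u+H(x,\nabla u)=F[m],\qquad
-\nu\Delta m-G\in\Div\big(m\,\partial_pH(x,\nabla u)\big).
\end{equation}
Replacing $H$ by a differentiable approximation $H_\lambda$ gives a classical MFG
system, with solutions $(u_\lambda,m_\lambda)$. Osborne \& Smears
\cite[Theorem~4.1]{OS2} proved that, along subsequences, $u_\lambda$ converges
strongly and $m_\lambda$ weakly in $H^1_0(\Omega)$ to a solution of \eqref{pdi}.
Suppose that $G\ge0$, that $F$ is Lipschitz and strongly monotone with respect to
the norm of a space $\X$, and that $|H_\lambda-H|=O(\lambda)$. Then
\cite[Theorem~4.3]{OS2} gives
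\begin{equation}\label{old}
E(\lambda)\coloneqq\norm{u-u_\lambda}_{H^1(\Omega)}+\norm{m-m_\lambda}_{\X}
=O(\lambda^{1/2}).
\end{equation}
This bound underlies the finite element error analysis in \cite{OS3}, and it is
the best that we know of. Sales \& Smears \cite{SS} have since extended the
convergence theory to fully nonlinear problems.

\subsection{Contributions of this work}

For arbitrary regularizations, neither the weak convergence nor \eqref{old} can
be improved; see \cite[Section~8]{OS2} and Section~\ref{sec:ex1} below. However,
the two standard choices considered in \cite{OS2}, Moreau--Yosida regularization
and mollification, have more structure. In particular, they are jointly convex in
$p$ and $\lambda$. For these choices, and for $G\geq0$, we prove the following.
\begin{itemize}
\item If $F$ is monotone, then the whole family $(u_\lambda,m_\lambda)$ converges
strongly in $H^1_0\times H^1_0$, even when \eqref{pdi} has infinitely many
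solutions (Theorem~\ref{thm:conv}).
\item Under the assumptions on the data made for \eqref{old}, we have
$E(\lambda)=o(\lambda^{1/2})$ (Theorem~\ref{thm:o}). For Moreau--Yosida
regularization in dimension $d\geq2$, no better rate holds in general
(Proposition~\ref{prop:d2}).
\item For a class of minimal-time type problems with positive running cost, on
convex or $C^{1,1}$ domains, the exponent in \eqref{old} doubles, up to a
logarithm. For the Moreau--Yosida regularization of isotropic Hamiltonians in
this class, $E(\lambda)$ is exactly of order $\lambda$ (Theorem~\ref{thm:one}).
\item If $d=1$, $G$ is integrable, and $F$ is local, Lipschitz and strongly
monotone, then $\norm{u-u_\lambda}_{H^1(\Omega)}=O(\lambda^{7/8})$ with no
further assumption on $H$ (Theorem~\ref{thm:1d}). This order is attained for
Moreau--Yosida regularization (Proposition~\ref{prop:1d}).
\end{itemize}

Several ideas have precedents. We start from the monotonicity identity of
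\cite{LL}, as does \cite{OS2}. Strong convergence to a selected solution is a
classical feature of Tikhonov regularization \cite{Br,At}, and the proof of
Theorem~\ref{thm:conv} adapts that reasoning to a system with no potential.
Selection of mean field equilibria by an entropy penalty on the distribution is
studied in \cite{BEVZ}. In bang-bang optimal control, improved rates are derived
from an assumed bound on the measure of the set where the switching function is
small \cite{WW,vD}. The proof of Theorem~\ref{thm:one} uses a bound of this kind,
which we deduce from the data by a truncation argument familiar from the obstacle
problem \cite{Ca}.

Sections~\ref{sec:set} and~\ref{sec:weak} contain the hypotheses and the weak
formulations, and Section~\ref{sec:main} states the results. After some
preparation in Section~\ref{sec:pre}, we prove them in Sections~\ref{sec:pf1}
and~\ref{sec:pf2}. Section~\ref{sec:ex} gives the examples.

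\section{Setting and Notation}\label{sec:set}

We adopt the setting of \cite{OS2}. The domain $\Omega\subset\R^d$ is bounded and
Lipschitz, $\nu>0$, and $G\in H^{-1}(\Omega)$. The pairing of $H^{-1}(\Omega)$
with $H^1_0(\Omega)$ is written $\langle\cdot,\cdot\rangle$. The space
$H^1_0(\Omega)$ embeds compactly in a Banach space $\X$, and
$F\colon\X\to H^{-1}(\Omega)$ is continuous with at most linear growth. Each
result specifies which of the following hypotheses it uses.
\begin{enumerate}[label=(H\arabic*),series=hyp]
\item\label{H1} $\langle G,\phi\rangle\ge0$ for all nonnegative
$\phi\in H^1_0(\Omega)$.
\item\label{H2} $\langle F[v]-F[w],v-w\rangle\ge0$ for all $v,w\in H^1_0(\Omega)$.
\item\label{H3} $\langle F[v]-F[w],v-w\rangle\ge c_F\norm{v-w}_\X^2$ for all
$v,w\in H^1_0(\Omega)$, where $c_F>0$.
\item\label{H4} $\norm{F[v]-F[w]}_{H^{-1}(\Omega)}\le L_F\norm{v-w}_\X$ for all
$v,w\in\X$.
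\end{enumerate}
Hypothesis \ref{H2} does not ask for strict monotonicity, and it allows
$F\equiv0$. The Hamiltonian is
\[
H(x,p)=\sup_{\alpha\in\mathcal A}\{b(x,\alpha)\cdot p-f(x,\alpha)\},
\]
where $\mathcal A$ is a compact metric space and $b,f$ are continuous on
$\overline\Omega\times\mathcal A$. We fix an upper bound $L_H\ge1$ for $|b|$.
Then $H(x,\cdot)$ is convex and $L_H$-Lipschitz. Its subdifferential is denoted
by $\partial_pH$, and its conjugate by
$H^*(x,\beta)=\sup_p\{\beta\cdot p-H(x,p)\}$. Square brackets denote
composition, as in $H[\nabla v]=H(\cdot,\nabla v)$.

\paragraph{Notation for inequalities}
The symbol $\lesssim$ means an inequality up to a constant that is independent of
$\lambda\in(0,1]$.

\section{Weak formulations and regularizations}\label{sec:weak}

\subsection{Jointly convex families of regularized Hamiltonians}

Set $H_0=H$. We consider families $\{H_\lambda\}_{\lambda\in(0,1]}$ with the
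following properties, for some $K>0$.
\begin{enumerate}[resume*=hyp]
\item\label{H5} $H_\lambda$ and $\frac{\partial H_\lambda}{\partial p}$ are
continuous on $\overline\Omega\times\R^d$, each $H_\lambda(x,\cdot)$ is convex
and $L_H$-Lipschitz, and $|H_\lambda-H|\le K\lambda$.
\item\label{H6} For each $x$, the function $(p,\lambda)\mapsto H_\lambda(x,p)$ is
convex on $\R^d\times[0,1]$, and $\frac{\partial H_\lambda}{\partial p}(x,\cdot)$
is $K/\lambda$-Lipschitz for $\lambda>0$.
\end{enumerate}
Here \ref{H5} is the hypothesis of \cite{OS2} with a linear modulus. The
Moreau--Yosida regularization and the mollification of $H$ are, respectively,
\begin{align}
H_\lambda(x,p)&=\inf_{q\in\R^d}\Big\{H(x,q)+\frac{|p-q|^2}{2\lambda}\Big\},
\label{MY}\\
H_\lambda(x,p)&=\int_{\R^d}H(x,p-\lambda q)\rho(q)\,\mathrm{d}q,\label{moll}
\end{align}
where $\rho\in C^1_c(B_1(0))$ is a probability density.

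\begin{lemma}
The families \eqref{MY} and \eqref{moll} satisfy \ref{H5} and \ref{H6}.
\end{lemma}
\begin{proof}
For \ref{H5}, see \cite[Lemmas~3.2 and~3.3]{OS2}. The expression in braces in
\eqref{MY} is convex in $(p,q,\lambda)$ for $\lambda>0$. Hence its infimum is
convex in $(p,\lambda)$, up to $\lambda=0$ by continuity. The gradient of a
Moreau envelope is $1/\lambda$-Lipschitz. In \eqref{moll} the integrand is convex
in $(p,\lambda)$, and differentiating the convolution bounds the Hessian in $p$
by $L_H\norm{\nabla\rho}_{L^1}/\lambda$.
\end{proof}

Assume \ref{H5} and \ref{H6}, and let $H^*(x,\beta)<\infty$. The function
$\lambda\mapsto H_\lambda^*(x,\beta)$ is finite and concave on $[0,1]$, being a
partial supremum of a concave function. Therefore
\begin{equation}\label{R}
R_\lambda(x,\beta)\coloneqq\frac{H^*_\lambda(x,\beta)-H^*(x,\beta)}{\lambda}
\in[-K,K]
\end{equation}
increases to a limit $R_0(x,\beta)$ as $\lambda\downarrow0$. For \eqref{MY}, we
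have $R_\lambda=R_0=\frac12|\beta|^2$.

\subsection{Weak solutions}

\begin{definition}
Let $\lambda\in[0,1]$. A solution with parameter $\lambda$ consists of
$u_\lambda,m_\lambda\in H^1_0(\Omega)$ and a measurable field $b_\lambda$, with
$b_\lambda\in\partial_pH_\lambda[\nabla u_\lambda]$ a.e., such that
\begin{equation}\label{weak}
-\nu\Delta u_\lambda+H_\lambda[\nabla u_\lambda]=F[m_\lambda],\qquad
-\nu\Delta m_\lambda-\Div(m_\lambda b_\lambda)=G\qquad\text{in }H^{-1}(\Omega).
\end{equation}
For $\lambda=0$ we write $(u,m,b_*)$ and call this triple a solution of
\eqref{pdi}.
\end{definition}

Note that $|b_\lambda|\le L_H$, and that
$b_\lambda=\frac{\partial H_\lambda}{\partial p}[\nabla u_\lambda]$ if
$\lambda>0$. The next statement collects results from Section~3 of \cite{OS2} and
from its Theorem~4.1. The convergence of the drifts is established in the proof
of that theorem.

\begin{theorem}[\cite{OS2}]\label{thm:OS}
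Assume \ref{H5}. Solutions exist for all $\lambda\in[0,1]$, and
$(u_\lambda,m_\lambda)$ is unique under \ref{H1} and \ref{H3}. Any sequence of
solutions with positive parameters $\lambda_j\to0$ has a subsequence along which
\begin{equation}\label{sub}
u_{\lambda_j}\to\bar u\text{ in }H^1_0(\Omega),\quad
m_{\lambda_j}\to\bar m\text{ in }L^2(\Omega)\text{ and in }\X,\quad
b_{\lambda_j}\rightharpoonup^*\bar b\text{ in }L^\infty(\Omega;\R^d),
\end{equation}
where $(\bar u,\bar m,\bar b)$ solves \eqref{pdi}.
\end{theorem}

\section{Main results}\label{sec:main}

\subsection{Strong convergence}

For a solution $(u,m,b_*)$ of \eqref{pdi}, define
$\mathcal K(m,b_*)\coloneqq\int_\Omega mR_0[b_*]\dx$.

\begin{theorem}[Strong convergence of the whole family]\label{thm:conv}
Assume \ref{H1}, \ref{H2}, \ref{H5} and \ref{H6}. Then $\mathcal K$ attains its
minimum over the solutions of \eqref{pdi}, and all minimizers $(u,m,b_*)$ share
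the same $u$, $m$ and $mb_*$. For any choice of regularized solutions, as
$\lambda\to0$,
\begin{equation}\label{strong}
u_\lambda\to u\text{ in }H^1_0(\Omega),\qquad
m_\lambda\to m\text{ in }H^1_0(\Omega),\qquad
m_\lambda b_\lambda\to mb_*\text{ in }L^2(\Omega;\R^d).
\end{equation}
\end{theorem}

\begin{remark}
Moreau--Yosida regularization thus selects the equilibrium of least kinetic
energy $\frac12\int_\Omega m|b_*|^2\dx$. In \cite[Corollary~4.2]{OS2}, strong
convergence of the densities is obtained along subsequences, assuming that the
drifts are precompact in $L^1$. No such assumption is made here.
\end{remark}

\subsection{Rates of convergence}

Under \ref{H1} and \ref{H3}, the error $E(\lambda)$ in \eqref{old} is well
defined.

\begin{theorem}[General Hamiltonians]\label{thm:o}
Assume \ref{H1} and \ref{H3}--\ref{H6}. Then $E(\lambda)=o(\lambda^{1/2})$ as
$\lambda\to0$. Moreover,
\begin{equation}\label{sum}
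\sum_{k=0}^\infty2^kE(2^{-k}\lambda)^2\lesssim\lambda\qquad\forall\lambda\in(0,1],
\end{equation}
with a constant that depends only on $\Omega$, $d$, $\nu$, $L_H$, $K$, $c_F$,
$L_F$ and $\norm{G}_{H^{-1}(\Omega)}$.
\end{theorem}

The bound \eqref{old} corresponds to the first term of this series. To increase
the exponent, we use the following hypothesis, which concerns only the data.
\begin{enumerate}[resume*=hyp]
\item\label{H7} $\Omega$ is convex or of class $C^{1,1}$, and
$\norm{w}_{L^1(\Omega)}\lesssim\norm{w}_\X$ on $H^1_0(\Omega)$. There are
$C_H,c_0>0$ such that, for all $x,y\in\overline\Omega$ and $p,q\in\R^d$:
\begin{enumerate}[label=(\alph*)]
\item $|H(x,p)-H(y,p)|\le C_H(1+|p|)|x-y|$;
\item $H(x,p+q)+H(x,p-q)-2H(x,p)\le C_H(1+|p|^{-1})|q|^2$ if $p\ne0$;
\item $F[w]\in H^1(\Omega)$ and $F[w]-H(\cdot,0)\ge c_0$ a.e., for all
nonnegative $w\in H^1_0(\Omega)$.
\end{enumerate}
\end{enumerate}
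Condition (b) allows a conical singularity at $p=0$. Since
$-H(x,0)=\min_\alpha f(x,\alpha)$, the inequality in (c) says that the total
running cost is uniformly positive. The basic example is the minimal exit-time
game with a congestion cost: $H=|p|-1$, $F[w]=w$ and $\X=L^2(\Omega)$.

\begin{theorem}[First-order convergence]\label{thm:one}
Assume \ref{H1}, \ref{H3}, \ref{H4} and \ref{H7}, and let $H_\lambda$ be given by
\eqref{MY} or \eqref{moll}. Then, for all $\lambda\in(0,1]$,
\begin{equation}\label{one}
E(\lambda)\lesssim\lambda\sqrt{\log(e/\lambda)},\qquad\text{and}\qquad
\norm{m-m_\lambda}_{H^1(\Omega)}\lesssim\sqrt{\lambda\log(e/\lambda)}
\quad\text{if }m\in L^\infty(\Omega).
\end{equation}
Suppose in addition that $H(x,p)=\kappa(x)|p|-f(x)$ with $\kappa>0$, and that
\eqref{MY} is used. Then \eqref{one} holds without the logarithms, and
$\liminf_{\lambda\to0}E(\lambda)/\lambda>0$.
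\end{theorem}

We do not know whether the logarithm is needed in the other cases. In one
dimension, the rate for the value function improves without \ref{H7}.

\begin{theorem}[Value functions in one dimension]\label{thm:1d}
Let $\Omega=(0,1)$, $\X=L^2(\Omega)$, and $0\le G\in L^1(\Omega)$. Let
$F[w]=\Phi(\cdot,w)$, where $\Phi(\cdot,s)\in L^2(\Omega)$ for each $s\in\R$ and
\[
0<c_F\le\frac{\Phi(x,s)-\Phi(x,t)}{s-t}\le L_F\qquad\forall x\in\Omega,\ s\ne t.
\]
Let $H_\lambda$ be given by \eqref{MY} or \eqref{moll}. Then, for all
$\lambda\in(0,1]$ and $q\in[1,\infty]$,
\begin{equation}\label{1d}
\norm{u-u_\lambda}_{W^{1,q}(\Omega)}\lesssim\lambda^{\frac34+\frac1{4q}}.
\end{equation}
In particular, $\norm{u-u_\lambda}_{H^1(\Omega)}\lesssim\lambda^{7/8}$ and
$\norm{u-u_\lambda}_{L^\infty(\Omega)}\lesssim\lambda$.
\end{theorem}

\section{Preliminary results}\label{sec:pre}

In this section we assume \ref{H1} and \ref{H5}, and we fix an arbitrary solution
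for each $\lambda\in[0,1]$. We first recall \cite[Lemma~5.4]{OS2} and the
comparison principle stated after it.

\begin{lemma}[\cite{OS1,OS2}]\label{lem:lin}
Let $\beta$ be a measurable field with $|\beta|\le L_H$. The operators
$L_\beta v=-\nu\Delta v+\beta\cdot\nabla v$ and
$L^*_\beta w=-\nu\Delta w-\Div(w\beta)$ are isomorphisms from $H^1_0(\Omega)$ onto
$H^{-1}(\Omega)$. Their inverses are bounded in terms of $\Omega$, $d$, $\nu$ and
$L_H$ only. If $L_\beta^*w\ge0$, then $w\ge0$.
\end{lemma}

Hence $m_\lambda\ge0$ and
$\norm{m_\lambda}_{H^1(\Omega)}\lesssim\norm{G}_{H^{-1}(\Omega)}$ for all
$\lambda\in[0,1]$.

\begin{lemma}
For all $\lambda\in(0,1]$, with constants depending only on $\Omega$, $d$, $\nu$,
$L_H$ and $K$,
\begin{align}
\norm{u-u_\lambda}_{H^1(\Omega)}&\lesssim
\norm{F[m]-F[m_\lambda]}_{H^{-1}(\Omega)}+\lambda,\label{stabu}\\
\norm{m-m_\lambda}_{H^1(\Omega)}&\lesssim\norm{m(b_*-b_\lambda)}_{L^2(\Omega)}.
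\label{stabm}
\end{align}
\end{lemma}
\begin{proof}
Let $v=u_\lambda-u$. Set
$\beta=(H[\nabla u_\lambda]-H[\nabla u])\nabla v/|\nabla v|^2$ where
$\nabla v\ne0$, and $\beta=0$ elsewhere. Then $|\beta|\le L_H$, and
\[
L_\beta v=F[m_\lambda]-F[m]+(H-H_\lambda)[\nabla u_\lambda],\qquad
L^*_{b_\lambda}(m_\lambda-m)=\Div\big(m(b_\lambda-b_*)\big).
\]
Both bounds follow from Lemma~\ref{lem:lin}.
\end{proof}

For $\sigma,\lambda\in[0,1]$, put
\[
B_{\sigma,\lambda}\coloneqq H_\lambda[\nabla u_\lambda]-H_\sigma[\nabla u_\sigma]
-b_\sigma\cdot\nabla(u_\lambda-u_\sigma)\in L^2(\Omega).
\]
Test the difference of the two HJB equations with $m_\sigma-m_\lambda$, test the
difference of the two KFP equations with $u_\sigma-u_\lambda$, and subtract. This
gives the Lasry--Lions identity
\begin{equation}\label{LL}
\langle F[m_\sigma]-F[m_\lambda],m_\sigma-m_\lambda\rangle
=-\int_\Omega\big(m_\sigma B_{\sigma,\lambda}+m_\lambda B_{\lambda,\sigma}\big)\dx.
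\end{equation}
Convexity in $p$ yields
\begin{equation}\label{Blow}
B_{\lambda,0}\ge(H-H_\lambda)[\nabla u]\ge-K\lambda,\qquad
B_{0,\lambda}\ge(H_\lambda-H)[\nabla u_\lambda]\ge-K\lambda.
\end{equation}
Under \ref{H3} we recover the bound of \cite[Lemma~7.3]{OS2},
\begin{equation}\label{half}
c_F\norm{m-m_\lambda}_\X^2\le K\lambda\norm{m+m_\lambda}_{L^1(\Omega)}
\lesssim\lambda .
\end{equation}
The next lemma retains information that is lost in \eqref{Blow}.

\begin{lemma}
Assume also \ref{H6}. For $\lambda\in(0,1]$, let
\[
\mathcal D_\lambda\coloneqq\langle F[m]-F[m_\lambda],m-m_\lambda\rangle
+\frac{\lambda}{2K}\int_\Omega m|b_*-b_\lambda|^2\dx .
\]
Then
\begin{equation}\label{key}
\mathcal D_\lambda\le\lambda\int_\Omega mR_\lambda[b_*]\dx
-\int_\Omega m_\lambda B_{\lambda,0}\dx.
\end{equation}
\end{lemma}
\begin{proof}
Let $q=\lambda(b_*-b_\lambda)/K$. The Lipschitz bound in \ref{H6} gives
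$H_\lambda[\nabla u_\lambda+q]\le H_\lambda[\nabla u_\lambda]+b_\lambda\cdot q
+\frac{K}{2\lambda}|q|^2$. Hence
\[
H_\lambda^*[b_*]\ge b_*\cdot(\nabla u_\lambda+q)-H_\lambda[\nabla u_\lambda+q]
\ge b_*\cdot\nabla u_\lambda-H_\lambda[\nabla u_\lambda]
+\frac{\lambda}{2K}|b_*-b_\lambda|^2 .
\]
Subtracting $H^*[b_*]=b_*\cdot\nabla u-H[\nabla u]$, we obtain
$\lambda R_\lambda[b_*]\ge-B_{0,\lambda}+\frac\lambda{2K}|b_*-b_\lambda|^2$.
Multiply by $m\ge0$, integrate, and use \eqref{LL} with $\sigma=0$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:conv} and~\ref{thm:o}}\label{sec:pf1}

\subsection{Proof of Theorem~\ref{thm:conv}}

Let $(u,m,b_*)$ be any solution of \eqref{pdi}, and consider any sequence of
regularized solutions that converges as in \eqref{sub}. We claim that
\begin{equation}\label{lsc}
I\coloneqq\liminf_{j\to\infty}\frac1{\lambda_j}
\int_\Omega m_{\lambda_j}B_{\lambda_j,0}\dx\ge\mathcal K(\bar m,\bar b).
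\end{equation}
Define
\[
h_\lambda(x,\xi)\coloneqq
\frac{H_\lambda(x,\nabla u(x)+\lambda\xi)-H(x,\nabla u(x))}{\lambda},
\qquad\text{so that}\quad|h_\lambda(x,\xi)|\le K+L_H|\xi|.
\]
By \ref{H6}, this is a difference quotient of a convex function, so it is
nondecreasing in $\lambda$. The subgradient inequality for $b_\lambda$, applied
at the point $\nabla u+\lambda\xi$, gives
\[
\lambda^{-1}B_{\lambda,0}\ge b_\lambda\cdot\xi-h_\lambda[\xi]
\ge b_\lambda\cdot\xi-h_\sigma[\xi]\qquad\text{for }0<\lambda\le\sigma\le1 .
\]
Fix $\sigma$ and $\xi\in L^\infty(\Omega;\R^d)$. Multiplying by
$m_{\lambda_j}\ge0$ and using \eqref{sub}, we find
\[
I\ge\int_\Omega\bar m\big(\bar b\cdot\xi-h_\sigma[\xi]\big)\dx .
\]
Let $\xi_1=0,\xi_2,\dots$ be dense in $\R^d$. Take $\xi(x)$ to be the first
maximizer of $\bar b(x)\cdot\xi_i-h_\sigma(x,\xi_i)$ among $\xi_1,\dots,\xi_N$.
The maxima are at least $-K$, and as $N\to\infty$ they increase to
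\[
\sigma^{-1}\big(H_\sigma^*[\bar b]+H[\nabla u]-\bar b\cdot\nabla u\big)
\ge R_\sigma[\bar b].
\]
The last step uses $H[\nabla u]-\bar b\cdot\nabla u\ge-H^*[\bar b]$. By monotone
convergence, $I\ge\int_\Omega\bar mR_\sigma[\bar b]\dx$. Letting
$\sigma\downarrow0$ proves \eqref{lsc}.

Since $R_\lambda\le R_0$, we deduce from \ref{H2}, \eqref{key} and \eqref{lsc}
that
\begin{equation}\label{select}
0\le\limsup_{j\to\infty}\lambda_j^{-1}\mathcal D_{\lambda_j}
\le\mathcal K(m,b_*)-\mathcal K(\bar m,\bar b).
\end{equation}
As $(u,m,b_*)$ was arbitrary, $(\bar u,\bar m,\bar b)$ minimizes $\mathcal K$. In
particular, a minimizer exists.

Now let $(u,m,b_*)$ be any minimizer, so that the right-hand side of
\eqref{select} vanishes. By Theorem~\ref{thm:OS}, every sequence $\lambda_j\to0$
has a subsequence to which \eqref{select} applies. Hence
\begin{equation}\label{Do}
\mathcal D_\lambda=o(\lambda)\qquad\text{as }\lambda\to0,
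\end{equation}
and so $\int_\Omega m|b_*-b_\lambda|^2\dx\to0$. For every $N>0$,
\[
\norm{m(b_*-b_\lambda)}_{L^2(\Omega)}^2
\le N\int_\Omega m|b_*-b_\lambda|^2\dx+4L_H^2\int_{\{m>N\}}m^2\dx .
\]
Thus $m(b_*-b_\lambda)\to0$ in $L^2$. Then \eqref{stabm} gives $m_\lambda\to m$
in $H^1_0(\Omega)$, and $m_\lambda b_\lambda\to mb_*$ in $L^2$ follows. Finally,
\eqref{stabu} and the continuity of $F$ give $u_\lambda\to u$. This proves
\eqref{strong} for every minimizer. By uniqueness of limits, $u$, $m$ and $mb_*$
are the same for all of them.\qed

\subsection{Proof of Theorem~\ref{thm:o}}

By \eqref{stabu} and \ref{H4},
\begin{equation}\label{Em}
E(\lambda)\lesssim\norm{m-m_\lambda}_\X+\lambda.
\end{equation}
Together with \ref{H3} and \eqref{Do}, this gives $E(\lambda)=o(\lambda^{1/2})$.

To prove \eqref{sum}, let $\lambda\in(0,\frac12]$. Let $s_\lambda(x)$ be the
right derivative at $t=\lambda$ of the convex function
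$t\mapsto H_t(x,\nabla u_\lambda(x))$. Comparison with the chords over
$[0,\lambda]$ and $[\lambda,2\lambda]$ shows that $-K\le s_\lambda\le3K$. A
directional derivative of a convex function at an interior point is attained by
a subgradient. So $(p,t)\mapsto H_t(x,p)$ has a subgradient at
$(\nabla u_\lambda(x),\lambda)$ whose last component is $s_\lambda(x)$, and its
$p$-component must be $b_\lambda(x)$. Therefore
$B_{\lambda,\sigma}\ge(\sigma-\lambda)s_\lambda$. With
$S(\lambda)\coloneqq\int_\Omega m_\lambda s_\lambda\dx$, the identity \eqref{LL}
yields
\[
c_F\norm{m_\lambda-m_\sigma}_\X^2\le(\lambda-\sigma)\big(S(\lambda)-S(\sigma)\big)
\qquad\forall\lambda,\sigma\in(0,\tfrac12],
\]
and $|S|\lesssim1$.

Now fix $\lambda\in(0,1]$, and let $\lambda_k=2^{-k}\lambda$ and
$g_k=\lambda_k^{-1/2}\norm{m_{\lambda_k}-m_{\lambda_{k+1}}}_\X$. For $k\ge1$ we
have $2c_Fg_k^2\le S(\lambda_k)-S(\lambda_{k+1})$, so
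$\sum_{k\ge1}g_k^2\lesssim1$. Since $m_{\lambda_k}\to m$ in $\X$,
\[
\lambda_k^{-1/2}\norm{m-m_{\lambda_k}}_\X\le\sum_{i=0}^\infty2^{-i/2}g_{k+i}.
\]
The triangle inequality in $\ell^2$ gives
$\sum_{k\ge1}\lambda_k^{-1}\norm{m-m_{\lambda_k}}_\X^2\lesssim1$. The term $k=0$
is bounded by \eqref{half}, and \eqref{sum} follows from \eqref{Em}.\qed

\section{Proofs of Theorems~\ref{thm:one} and~\ref{thm:1d}}\label{sec:pf2}

\subsection{Proof of Theorem~\ref{thm:one}}

We first show that few players are located where $\nabla u$ is close to the
singularity of $H$.

\begin{lemma}\label{lem:margin}
Assume \ref{H1} and \ref{H7}, and let $(u,m,b_*)$ solve \eqref{pdi}. There is a
constant $C$ such that $\int_{\{|\nabla u|<t\}}m\dx\le Ct$ for all $t>0$.
\end{lemma}
\begin{proof}
We have $-\nu\Delta u=g\coloneqq F[m]-H[\nabla u]\in L^2(\Omega)$. Hence
$u\in H^2(\Omega)$, by the regularity theory for the Dirichlet problem on
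$C^{1,1}$ or convex domains \cite[Theorems~2.4.2.5 and~3.2.1.2]{Gr}. Difference
quotients and \ref{H7}(a) then show that $H[\nabla u]\in H^1(\Omega)$, so
$g\in H^1(\Omega)$. Thus $v=\partial_iu\in H^1(\Omega)$ satisfies
$-\nu\Delta v=\partial_ig$ in $H^{-1}(\Omega)$.

Let $m_N=\min\{m,N\}$ and $T(v)=\max\{-t,\min\{v,t\}\}$. Testing with
$m_NT(v)\in H^1_0(\Omega)$ gives
\begin{align*}
\nu\int_{\{|v|<t\}}m_N|\nabla v|^2\dx
&=\int_\Omega T(v)\big(m_N\partial_ig-\nu\nabla v\cdot\nabla m_N\big)\dx\\
&\le t\big(\norm{g}_{H^1(\Omega)}+\nu\norm{v}_{H^1(\Omega)}\big)
\norm{m}_{H^1(\Omega)}.
\end{align*}
Letting $N\to\infty$ and summing over $i$, we obtain
$\int_{\{|\nabla u|<t\}}m|D^2u|^2\dx\le Ct$. If $t\le c_0/(2L_H)$, then on
$\{|\nabla u|<t\}$ condition \ref{H7}(c) gives
\[
\nu\sqrt d\,|D^2u|\ge-\nu\Delta u\ge F[m]-H(\cdot,0)-L_Ht\ge c_0/2 .
\]
This proves the claim for such $t$. For larger $t$ it holds because
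$m\in L^1(\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\Gamma_\lambda\coloneqq\lambda R_\lambda[b_*]+(H_\lambda-H)[\nabla u]$. By
\eqref{key} and \eqref{Blow},
\[
\mathcal D_\lambda\le\int_\Omega m\Gamma_\lambda\dx
+\int_\Omega(m_\lambda-m)(H_\lambda-H)[\nabla u]\dx
\le\int_\Omega m\Gamma_\lambda\dx+K\lambda\norm{m-m_\lambda}_{L^1(\Omega)}.
\]
We absorb the last term using \ref{H3}, \ref{H7} and Young's inequality, and find
\begin{equation}\label{gap}
\frac{c_F}2\norm{m-m_\lambda}_\X^2+\frac\lambda{2K}\int_\Omega m|b_*-b_\lambda|^2\dx
\le\int_\Omega m\Gamma_\lambda\dx+C\lambda^2 .
\end{equation}

To bound $\Gamma_\lambda$, fix $x$, write $p=\nabla u(x)$, and set
\[
D(q)=H(x,p+q)-H(x,p)-b_*(x)\cdot q\ge0.
\]
For \eqref{MY} we have $R_\lambda[b_*]=\frac12|b_*|^2$, and using the point
$p-\lambda b_*$ in the infimum gives
\begin{equation}\label{gapMY}
\Gamma_\lambda\le H(x,p-\lambda b_*)-H(x,p)+\lambda|b_*|^2=D(-\lambda b_*).
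\end{equation}
For \eqref{moll}, let $\bar q$ be the mean of $\rho$. Jensen's inequality gives
$H_\lambda(x,\cdot)\ge H(x,\cdot-\lambda\bar q)$. Hence
$R_\lambda[b_*]\le b_*\cdot\bar q$, and
$\Gamma_\lambda\le\int D(-\lambda q)\rho(q)\,\mathrm{d}q$.

Now $D(q)\le2L_H|q|$, and by \ref{H7}(b) also
$D(q)\le D(q)+D(-q)\le C_H(1+|p|^{-1})|q|^2$. For both regularizations, therefore,
\[
\Gamma_\lambda\lesssim\lambda^2\Big(1+\frac1{\max\{|\nabla u|,\lambda\}}\Big).
\]
Fubini's theorem, with Lemma~\ref{lem:margin} for $t\le1$ and $m\in L^1(\Omega)$
for $t>1$, gives
\[
\int_\Omega\frac{m\dx}{\max\{|\nabla u|,\lambda\}}
=\int_\lambda^\infty\frac1{t^2}\int_{\{|\nabla u|<t\}}m\dx\,\mathrm{d}t
\lesssim\log(e/\lambda).
\]
The bounds \eqref{one} now follow from \eqref{gap}, \eqref{Em} and \eqref{stabm}.

Finally, let $H=\kappa|p|-f$ and use \eqref{MY}. Where $|p|\ge\lambda\kappa$, we
have $b_*=\kappa p/|p|$ and $D(-\lambda b_*)=0$. So \eqref{gapMY} and
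Lemma~\ref{lem:margin} give
\[
\int_\Omega m\Gamma_\lambda\dx
\lesssim\lambda\int_{\{|\nabla u|<\lambda\kappa\}}m\dx\lesssim\lambda^2,
\]
which removes the logarithms. For the lower bound, the HJB equations imply
\[
(H-H_\lambda)[\nabla u]=F[m]-F[m_\lambda]+\nu\Delta(u-u_\lambda)
+H_\lambda[\nabla u_\lambda]-H_\lambda[\nabla u],
\]
so $\norm{(H-H_\lambda)[\nabla u]}_{H^{-1}(\Omega)}\lesssim E(\lambda)$. The
function $\lambda^{-1}(H-H_\lambda)$ is bounded by $K$, equals $\kappa^2/2$ for
$|p|\ge\lambda\kappa$, and vanishes at $p=0$. Hence
$\lambda^{-1}(H-H_\lambda)[\nabla u]\to\frac12\kappa^2\mathbf 1_{\{\nabla u\ne0\}}$
in $L^2(\Omega)$. This limit is not zero, because \ref{H7}(c) excludes $u\equiv0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1d}}

\emph{Step 1: the error equations.} The HJB equations give
$u,u_\lambda\in H^2(\Omega)$. Set
\[
z=u_\lambda'-u'\in H^1(\Omega),\qquad\mu=m_\lambda-m,\qquad
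\zeta=\operatorname{sgn}(z)\,(|z|-L_H\lambda)_+ .
\]
Since $\int_\Omega z\dx=0$, the function $z$ vanishes somewhere. Let
$\beta=(H[u'+\zeta]-H[u'])/\zeta$ where $\zeta\ne0$, and $\beta=0$ elsewhere.
Subtract the equations \eqref{weak} for the parameters $\lambda$ and $0$, and
integrate the KFP equation once. This gives
\begin{align}
-\nu z'+\beta\zeta+r&=a\mu,\label{ez}\\
\nu\mu'+m_\lambda b_\lambda-mb_*&=\gamma,\label{emu}
\end{align}
where $\gamma$ is a constant, $c_F\le a(x)\le L_F$, and
$r=H_\lambda[u_\lambda']-H[u'+\zeta]$ satisfies $|r|\lesssim\lambda$.

We claim that
\begin{equation}\label{order}
(\beta-b_*)\zeta\ge0\qquad\text{and}\qquad(b_\lambda-\beta)\zeta\ge0
\qquad\text{a.e.\ in }\Omega.
\end{equation}
For \eqref{MY}, we have $b_\lambda\in\partial_pH[u_\lambda'-\lambda b_\lambda]$.
For \eqref{moll}, $b_\lambda$ is an average of subgradients at points within
$\lambda$ of $u_\lambda'$. In both cases, only subgradients at points within
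$L_H\lambda$ of $u_\lambda'$ are involved. Where $\zeta>0$, the number $\beta$ is
the slope of the chord of $H(x,\cdot)$ over $[u',u_\lambda'-L_H\lambda]$, so
convexity gives $b_*\le\beta\le b_\lambda$. Where $\zeta<0$, the inequalities are
reversed. This proves \eqref{order}.

\emph{Step 2: the bound in $W^{1,1}$.} For $s\in\{-1,1\}$, let
$\Omega_s=\{s\zeta>0\}$ and $\zeta_s=\zeta\mathbf 1_{\Omega_s}$. Then
$\zeta_s\in H^1(\Omega)$ and $\zeta_s'=z'\mathbf 1_{\Omega_s}$. Multiply
\eqref{emu} by $\zeta_s$, integrate by parts using $\mu\in H^1_0(\Omega)$, and
substitute \eqref{ez}. The result is
\[
\gamma\int_\Omega\zeta_s\dx=\int_{\Omega_s}\Big(a\mu^2-r\mu
+m_\lambda(b_\lambda-\beta)\zeta+m(\beta-b_*)\zeta\Big)\dx .
\]
By \eqref{order} and Young's inequality,
$\norm{\mu}_{L^2(\Omega_s)}^2\lesssim\lambda^2+(s\gamma)_+\norm{z}_{L^1(\Omega)}$.
Also, \eqref{ez} gives
$|\zeta_s'|\lesssim|\zeta_s|+|\mu|\mathbf 1_{\Omega_s}+\lambda$. Since $\zeta_s$
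vanishes somewhere, Gronwall's inequality yields
\begin{equation}\label{zeta}
\norm{\zeta_s}_{L^\infty(\Omega)}+\norm{\zeta_s'}_{L^2(\Omega)}
\lesssim\lambda+(s\gamma)_+^{1/2}\norm{z}_{L^1(\Omega)}^{1/2}.
\end{equation}
Choose $s$ with $s\gamma\le0$. Then $(sz)_+\lesssim\lambda$ everywhere. As $z$
has mean zero,
\begin{equation}\label{L1}
\norm{z}_{L^1(\Omega)}=2\int_\Omega(sz)_+\dx\lesssim\lambda.
\end{equation}

\emph{Step 3: the constant $\gamma$.} For $\lambda\in[0,1]$, the function
$\nu m_\lambda'+m_\lambda b_\lambda$ is uniformly bounded in $L^2(\Omega)$ and has
derivative $-G\in L^1(\Omega)$. It is therefore uniformly bounded in
$L^\infty(\Omega)$, and the densities are uniformly Lipschitz. They vanish at
$x=0$, so there is $C_0>0$, independent of $\lambda$, with
\[
|\gamma|\le C_0,\qquad|m_\lambda b_\lambda-mb_*|\le C_0x .
\]
Suppose that $\gamma\neq0$, and let $\ell=|\gamma|/(2C_0)\le\frac12$. On
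$(0,\ell)$, equation \eqref{emu} gives $|\nu\mu'-\gamma|\le|\gamma|/2$, and hence
$\operatorname{sgn}(\gamma)\mu(x)\ge|\gamma|x/(2\nu)$. Testing \eqref{ez} on
$(0,\ell)$ with $\varphi=x(\ell-x)$ and using \eqref{L1}, we obtain
\[
|\gamma|\ell^4\lesssim\Big|\int_0^\ell a\mu\varphi\dx\Big|
=\Big|\int_0^\ell\big(\nu z\varphi'+(\beta\zeta+r)\varphi\big)\dx\Big|
\lesssim\ell\lambda .
\]
Consequently,
\begin{equation}\label{gamma}
|\gamma|\lesssim\lambda^{1/4}.
\end{equation}

\emph{Step 4: conclusion.} Inserting \eqref{L1} and \eqref{gamma} into
\eqref{zeta}, for both signs $s$, gives
$\norm{\zeta'}_{L^2(\Omega)}\lesssim\lambda^{5/8}$. Since $\zeta$ vanishes
somewhere,
\[
\norm{\zeta}_{L^\infty(\Omega)}^{3/2}\le\frac32\int_\Omega|\zeta|^{1/2}|\zeta'|\dx
\le\frac32\norm{z}_{L^1(\Omega)}^{1/2}\norm{\zeta'}_{L^2(\Omega)}
\lesssim\lambda^{9/8}.
\]
Hence $\norm{z}_{L^\infty(\Omega)}\lesssim\lambda^{3/4}$. Interpolation with
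\eqref{L1}, together with the bound
$\norm{u-u_\lambda}_{L^\infty(\Omega)}\le\norm{z}_{L^1(\Omega)}$, proves
\eqref{1d}.\qed

\section{Examples}\label{sec:ex}

In all examples, $\nu=1$, $G\equiv1$, $\X=L^2(\Omega)$ and $H(\cdot,0)=0$. We
choose $b_*\in\partial_pH(\cdot,0)$, let $m$ solve the KFP equation with this
drift, and define $F[w]=w-m$. Then \ref{H1}--\ref{H4} hold with $c_F=L_F=1$, and
$(0,m,b_*)$ solves \eqref{pdi}. We write $\mathcal H_\lambda$ for the
Moreau--Yosida regularization of $|p|$ on $\R$. It satisfies
$\mathcal H_\lambda(0)=0$ and $\mathcal H_\lambda'(p)=P(p/\lambda)$, where $P$ is
the projection onto $[-1,1]$.

\subsection{Joint convexity cannot be dropped}\label{sec:ex1}

\begin{proposition}
Let $\Omega=(0,1)$, $H=|p|$ and $b_*=0$. There is a family that satisfies
\ref{H5} and the Lipschitz bound in \ref{H6}, for which
$\lambda^{-1/2}\norm{m-m_\lambda}_{L^2(\Omega)}$ and
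$\norm{m-m_\lambda}_{H^1(\Omega)}$ have positive limits as $\lambda\to0$.
\end{proposition}
\begin{proof}
We use an oscillating shift of $\mathcal H_\lambda$, as in
\cite[Section~8.1]{OS2}. Here $m=x(1-x)/2$. For a nonzero
$\chi\in C_c^\infty(\Omega)$, set
\[
u_\lambda=\lambda^{3/2}\chi(x)\sin(x/\sqrt\lambda),\qquad
m_\lambda=m-u_\lambda'',\qquad b_\lambda=u_\lambda'''/m_\lambda .
\]
After multiplying $\chi$ by a small constant, we have $m_\lambda>0$ and
$|b_\lambda|\le1$ in $\Omega$ for all $\lambda\in(0,1]$. Since
$|u_\lambda'|\lesssim\lambda$, the family
\[
H_\lambda(x,p)=\mathcal H_\lambda\big(p-u_\lambda'(x)+\lambda b_\lambda(x)\big)
-\tfrac12\lambda b_\lambda(x)^2
\]
satisfies \ref{H5} and the Lipschitz bound in \ref{H6}. Moreover
$H_\lambda[u_\lambda']=0$,
$\frac{\partial H_\lambda}{\partial p}[u_\lambda']=b_\lambda$ and
$m_\lambda'+m_\lambda b_\lambda=m'$, so \eqref{weak} holds. By the
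Riemann--Lebesgue lemma, both limits equal $\norm{\chi}_{L^2(\Omega)}/\sqrt2$.
\end{proof}

\subsection{The general rate is optimal in dimensions two and higher}

In the next example, a small radial drift is available only together with a much
larger rotation. The regularization penalizes the rotation, and so it suppresses
the radial drift as well.

\begin{proposition}\label{prop:d2}
Let $\Omega=B_1(0)\subset\R^d$ with $d\ge2$, and let
$\theta\colon(0,1]\to(0,\infty)$ tend to zero as $\lambda\to0$. There are
$n\in C^\infty(\overline\Omega;\R^d)$ and $\lambda_k\to0$ such that, for
$H(x,p)=|n(x)\cdot p|$, $b_*=n$ and the regularization \eqref{MY}, we have
$m\in C^\infty(\overline\Omega)$ and
\[
\min\big\{\norm{u-u_{\lambda_k}}_{H^1(\Omega)},
\norm{m-m_{\lambda_k}}_{L^2(\Omega)}\big\}
\ge\theta(\lambda_k)\lambda_k^{1/2}\qquad\forall k\geq1.
\]
\end{proposition}
\begin{proof}
Let $Jx=(-x_2,x_1,0,\dots,0)$. Choose smooth radial functions $0\le\chi_k\le1$
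with pairwise disjoint compact supports in $\{\frac12<|x|<1\}$, such that
$\chi_k=1$ on an open spherical shell $A_k$. Choose $a_k\in(0,\frac12]$ with
$a_k\norm{\chi_k}_{C^k}\le2^{-k}$. For numbers $\epsilon_k\in(0,a_k]$ to be fixed
later, let
\[
n(x)=\sum_{k\ge1}\chi_k(x)(a_kJx+\epsilon_kx),\qquad
\eta(|x|)=\sum_{k\ge1}\epsilon_k\chi_k(x).
\]
Then $n$ is smooth and $|n|\le1$, so we may take $L_H=K=1$. Radial multiples of
$Jx$ are divergence free. Hence the KFP equation is solved by the smooth radial
function
\[
m(x)=\frac1d\int_{|x|}^1s\exp\Big(\int_{|x|}^st\,\eta(t)\,\mathrm{d}t\Big)
\mathrm{d}s\ge\frac{1-|x|^2}{2d}.
\]
Below, $c_k$ and $C_k$ denote positive constants that may depend on $k$, but not
on the sequence $(\epsilon_j)$.

Fix $k$, and let $\lambda=\lambda_k\coloneqq\epsilon_k^2$ and $\mu=m_\lambda-m$.
We have $0\le H_\lambda(x,p)\le|p|$, and where $n\ne0$,
\[
b_\lambda=\alpha n,\qquad
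\alpha=P\Big(\frac{n\cdot\nabla u_\lambda}{\lambda|n|^2}\Big).
\]
The regularized problem is invariant under the rotations $e^{tJ}$. By uniqueness,
so is $u_\lambda$, and hence $Jx\cdot\nabla u_\lambda=0$. On
$A_k'=A_k\cap\{|Jx|>\frac14\}$ we therefore have
$|n\cdot\nabla u_\lambda|\le\epsilon_k|\nabla u_\lambda|$ and $|n|\ge a_k/4$, so
that
\begin{equation}\label{alpha}
\epsilon_k|\alpha|\le16a_k^{-2}|\nabla u_\lambda|\qquad\text{on }A_k'.
\end{equation}

Fix a nonzero radial $\phi_k\in C_c^\infty(\Omega)$, independent of
$(\epsilon_j)$, with $\nabla\phi_k$ supported in $A_k$ and
$\psi_k\coloneqq x\cdot\nabla\phi_k\ge0$. Then
$n\cdot\nabla\phi_k=\epsilon_k\psi_k$. Testing the difference of the KFP
equations with $\phi_k$ gives
\begin{equation}\label{test}
\epsilon_k\int_{A_k}m(1-\alpha)\psi_k\dx
=-\int_\Omega\mu\Delta\phi_k\dx+\epsilon_k\int_{A_k}\mu\alpha\psi_k\dx.
\end{equation}
Since $1-\alpha\ge0$, the left-hand side is at least
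\[
\epsilon_k\int_{A_k'}\frac{1-|x|^2}{2d}(1-\alpha)\psi_k\dx
\ge c_k\epsilon_k-C_k\norm{u_\lambda}_{H^1(\Omega)},
\]
by \eqref{alpha}. The HJB equation reads
$\mu=-\Delta u_\lambda+H_\lambda[\nabla u_\lambda]$, so the first term on the
right of \eqref{test} is at most $C_k\norm{u_\lambda}_{H^1(\Omega)}$. By
\eqref{half}, the second term is at most $C_k\epsilon_k^2$. Therefore
\[
\norm{u_\lambda}_{H^1(\Omega)}\ge c_k\epsilon_k-C_k\epsilon_k^2.
\]
As $u=0$, the bound \eqref{stabu} gives a lower bound of the same form for
$\norm{\mu}_{L^2(\Omega)}$. It remains to choose each $\epsilon_k$ so small that
$\theta(\epsilon_k^2)\le c_k-C_k\epsilon_k$ for the constants of both bounds.
\end{proof}

\subsection{The rates in one dimension are attained}

\begin{proposition}\label{prop:1d}
Let $\Omega=(0,1)$, $H=|p|$, $b_*=1$ and $H_\lambda=\mathcal H_\lambda$. For all
$q\in[1,\infty]$ and all sufficiently small $\lambda$, we have
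$\norm{u-u_\lambda}_{W^{1,q}(\Omega)}\gtrsim\lambda^{\frac34+\frac1{4q}}$.
\end{proposition}
\begin{proof}
Here $m=(1-e^{-x})/(1-e^{-1})-x$ is strictly concave, so
$m\ge2c\min\{x,1-x\}$ for some $c>0$. In the notation of the proof of
Theorem~\ref{thm:1d}, we have $z=u_\lambda'$, $b_\lambda=P(z/\lambda)$, and
\begin{equation}\label{ode}
z'=\mathcal H_\lambda(z)-\mu,\qquad\mu'+b_\lambda\mu=\gamma+m(1-b_\lambda).
\end{equation}
Integrating the second equation and using \eqref{half} and \eqref{gamma}, we get
$\int_\Omega m(1-b_\lambda)\dx\to0$. Thus $b_\lambda\to1$ in measure. Since
$z_+\ge\lambda b_\lambda$ and $z$ has mean zero,
\begin{equation}\label{mass}
\int_{\{z<0\}}|z|\dx=\int_\Omega z_+\dx\ge\lambda/2
\end{equation}
for small $\lambda$.

We next show that $z$ can be negative only near the boundary. By \eqref{ode},
$z$ is of class $C^2$, and
\[
z''=b_\lambda\mathcal H_\lambda(z)-\gamma-m(1-b_\lambda)\le|\gamma|-m
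\qquad\text{wherever }z\le0 .
\]
By Theorem~\ref{thm:1d} and \eqref{gamma}, $|z|\le C\lambda^{3/4}$ and
$|\gamma|\le C\lambda^{1/4}$. Let $\delta=A\lambda^{1/4}$, with $A$ fixed so
large that $cA\ge C$ and $cA^3>2C$. Then $z''\le-c\delta$ on
$\{z\le0\}\cap[\delta,1-\delta]$.

Suppose that $z(x_0)<0$ for some $x_0\in[2\delta,1-2\delta]$. Choose
$s\in\{-1,1\}$ with $sz'(x_0)\le0$. For $t\in[0,\delta]$, the function
$t\mapsto z(x_0+st)$ is concave and nonincreasing as long as it is negative.
Hence it stays negative, and
\[
z(x_0+s\delta)\le-c\delta^3/2<-C\lambda^{3/4},
\]
which is a contradiction. So $\{z<0\}$ has measure at most $4\delta$. By
\eqref{mass} and H\"older's inequality,
$\lambda/2\le(4\delta)^{1-1/q}\norm{z}_{L^q(\Omega)}$, which proves the claim.
\end{proof}

\begin{remark}
These examples also show that neither (b) nor (c) can be removed from \ref{H7}.
The data of Proposition~\ref{prop:1d} satisfy all of \ref{H7} except the
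inequality in (c). In Proposition~\ref{prop:d2}, let $v=N(1-|x|^2)/2$, and replace
$H$ by $|n\cdot(p-\nabla v)|$ and $F[w]$ by $w-m+Nd$. This adds $v$ to both $u$
and $u_\lambda$, and leaves the errors unchanged. For large $N$, all of \ref{H7}
then holds except (b).
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{At} H.~Attouch, \emph{Viscosity solutions of minimization problems},
SIAM J. Optim., 6 (1996), pp.~769--806.
\bibitem{BEVZ} E.~Bayraktar, I.~Ekren, L.~Vy, and Z.~Zhang,
\emph{Kullback--Leibler mirror-prox for measure-valued variational inequalities
and mean-field equilibria}, arXiv:2608.10293, 2026.
\bibitem{Br} F.~E. Browder, \emph{Existence and approximation of solutions of
nonlinear variational inequalities}, Proc. Natl. Acad. Sci. USA, 56 (1966),
pp.~1080--1086.
\bibitem{Ca} L.~A. Caffarelli, \emph{A remark on the Hausdorff measure of a free
boundary, and the convergence of coincidence sets}, Boll. Un. Mat. Ital. A (5),
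18 (1981), pp.~109--113.
\bibitem{vD} N.~von Daniels, \emph{Tikhonov regularization of control-constrained
optimal control problems}, arXiv:1704.05797, 2017.
\bibitem{DMS} R.~Ducasse, G.~Mazanti, and F.~Santambrogio, \emph{Second order
local minimal-time mean field games}, NoDEA Nonlinear Differential Equations
Appl., 29 (2022).
\bibitem{Gr} P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman,
Boston, 1985.
\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines, \emph{Large population
stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash
certainty equivalence principle}, Commun. Inf. Syst., 6 (2006), pp.~221--251.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math.,
2 (2007), pp.~229--260.
\bibitem{OS1} Y.~A.~P. Osborne and I.~Smears, \emph{Analysis and numerical
approximation of stationary second-order mean field game partial differential
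inclusions}, SIAM J. Numer. Anal., 62 (2024), pp.~138--166, and its erratum.
\bibitem{OS2} Y.~A.~P. Osborne and I.~Smears, \emph{Regularization of stationary
second-order mean field game partial differential inclusions}, arXiv:2408.10810,
2024. Numbering follows the version of February 2025.
\bibitem{OS3} Y.~A.~P. Osborne and I.~Smears, \emph{Rates of convergence of
finite element approximations of second-order mean field games with
nondifferentiable Hamiltonians}, arXiv:2506.03039, 2025.
\bibitem{SS} T.~Sales and I.~Smears, \emph{Fully nonlinear second-order mean
field games with nondifferentiable Hamiltonians}, arXiv:2511.12780, 2025.
\bibitem{WW} G.~Wachsmuth and D.~Wachsmuth, \emph{Convergence and regularization
results for optimal control problems with sparsity functional}, ESAIM Control
Optim. Calc. Var., 17 (2011), pp.~858--886.
\end{thebibliography}

\end{document}
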